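# Quantum Sparse Recovery Without Incoherence and Quantum Herding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tomography of a pure state that is a sparse combination of $m$ dictionary states, given state-preparation unitaries and no incoherence assumption. We introduce Quantum Herding Pursuit (QHP). For every dictionary and every target, QHP comes within $\epsilon$ of the best approximation with coefficient $\ell_1$ norm $R$, using coefficient norm at most $2R$. It makes $\widetilde O(R^2/\epsilon^3)$ queries to the state and $\widetilde O(\sqrt m\,R^3/\epsilon^3)$ queries to the dictionary. For complex dictionaries, these include queries to the conjugate circuit. For a $K$-sparse state whose atoms have least singular value at least $\gamma$, the state cost is $\widetilde O(K/(\gamma^2\epsilon^3))$, independent of the dimension and polylogarithmic in $m$.

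We show that this cost is the price of a Grover speedup. Let $\gamma$ and $\epsilon$ be below fixed constants, and let the dimension and $m$ exceed fixed polynomials in $K/(\gamma\epsilon)$. Then every algorithm with $m^{2/3-\delta}$ dictionary queries needs $\Omega(K/(\gamma^2\epsilon^3))$ state queries. If $\gamma\epsilon\ge K^{-1/2}$, the same holds with $m^{1-\delta}$ dictionary queries. By contrast, the Heisenberg limit $\widetilde O(K/\epsilon)$ is attainable by reading the whole dictionary and using unrestricted computation. The main tool behind QHP is a quantum simulation of a classical Gaussian observation of the residual, which can be updated and searched many times without being prepared again.

## I. Introduction

Learning an arbitrary pure state in dimension $N$ to $\ell_2$ error $\epsilon$ takes $\widetilde\Theta(N/\epsilon)$ queries to its preparation unitary [2]. Bellante, Vanerio and Zanero [1] proposed lowering this cost through sparsity in an overcomplete dictionary of $m$ states, called atoms. Their Quantum Orthogonal Matching Pursuit (QOMP) finds the support of a $K$-sparse state with $\widetilde O(K^{3/2}\sqrt m/(\gamma\epsilon))$ state queries, where $\gamma$ is a lower bound on the least singular value of the $K$ atoms.

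That guarantee requires incoherence: distinct atoms must have overlap below roughly $1/(2K)$. Stabilizer states, fine grids of coherent states and discretized variational families all violate this condition. For general dictionaries, Ref. [1] shows that finding the sparsest representation is NP-hard, which leaves the cost of learning the state open.

> *How many uses of the state does sparse tomography require in an arbitrary dictionary?*

QOMP has two quantum advantages at once. Its cost grows as $1/\epsilon$, the Heisenberg limit, and it searches the dictionary with about $\sqrt m$ queries, the Grover speedup. This suggests a second question.

> *Do both advantages survive without incoherence?*

*This work.* Our contributions are the following.

(i) We give an algorithm for arbitrary dictionaries that keeps the Grover speedup and uses $\widetilde O(K/(\gamma^2\epsilon^3))$ state queries (Theorem 11, Corollary 12). It outputs $\widetilde O(K/(\gamma\epsilon)^2)$ atoms, and it needs the conjugate dictionary circuit when the atoms are complex.

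(ii) For small $\gamma,\epsilon$ and polynomially large $N,m$, we prove that its state cost and output size are optimal up to logarithms among algorithms with $m^{2/3-\delta}$ dictionary queries. If $\gamma\epsilon\ge K^{-1/2}$, they are optimal among algorithms with $m^{1-\delta}$ dictionary queries (Theorems 3 and 6).

(iii) We show that reading the whole dictionary restores the Heisenberg limit, if computation is unrestricted (Theorem 13).

Thus each advantage is available separately, but in the range of (ii) they cannot be combined.

*Outline.* Section III defines the problems and summarizes the results. Section IV proves the lower bounds, and Section V collects background. Section VI presents QHP, and Section VII applies it to tomography. The appendices contain two deferred proofs.

## II. Notation

The dictionary $D\in\mathbb C^{N\times m}$ has unit columns $d_j$, and $D_\Lambda$ is the submatrix of the columns indexed by $\Lambda$. The target $s$ is a unit vector. We write $(u,v)=\operatorname{Re}\langle u,v\rangle$. For $v\in\mathbb C^N$, set
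$$v^{\mathbb R}=(\operatorname{Re}v,\operatorname{Im}v)\in\mathbb R^{2N},\qquad v^\sharp=(v,-iv)\in\mathbb C^{2N}.$$
Then $\operatorname{Re}v^\sharp=v^{\mathbb R}$ and $\|v^\sharp\|=\sqrt2\|v\|$. A standard Gaussian $g\in\mathbb C^N$ is one with $g^{\mathbb R}\sim\mathcal N(0,I_{2N})$.

The notation $\widetilde O$ hides polylogarithmic factors in the parameters. In the query bounds for QHP, these factors do not involve $N$. Algorithms must succeed with probability at least $2/3$.

## III. Sparse recovery in arbitrary dictionaries

Classically, Gaussian observations of a signal $Dx$ admit two error rates. Exhaustive search over supports gives a fast rate governed by $\|x\|_0$ [11]. Convex and greedy methods give a slow rate governed by $\|x\|_1$ when $D$ is unrestricted. There is conditional evidence that efficient algorithms cannot always attain the fast rate [12–14]. Our hard instances are a version of the negatively spiked Gaussian model used in Refs. [13, 14], but our lower bounds are unconditional query bounds.

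On the quantum side, sparsity in a known orthonormal basis is well understood [2, 5], and unknown product bases are treated in Ref. [6]. Chen and de Wolf [7] accelerate the Frank–Wolfe method when the data are given entry by entry.

The closest work for general atoms is that of Arunachalam and Dutt [3]; see also Ref. [4]. They boost a weak agnostic learner into tomography, from copies alone, of states with bounded coefficient $\ell_1$ norm. Their polynomial overheads are not optimized. Combined with fast quantum OR search [15], their method is a natural route to dimension-independent costs, so we do not claim that qualitative feature as new. We determine the optimal state-query exponents and their dependence on the dictionary budget.

### A. Quantum sparse recovery

As in Ref. [1], we are given
$$U_s|0\rangle=|s\rangle,\qquad U_D|j\rangle|0\rangle=|j\rangle|d_j\rangle,$$
together with inverses and controlled versions. Let $Q_s$ and $Q_D$ count the queries to each.

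**We also allow queries to the complex conjugate $\overline{U_D}$, counted in $Q_D$.** In the explicit-circuit model of Ref. [1], it is obtained by conjugating each gate. It is unnecessary for real dictionaries, and we never need $\overline{U_s}$.

**Definition 1** ($\ell_1$ recovery). Given $R\ge1$ and $\epsilon\in(0,1)$, output $\hat x$ with $\|\hat x\|_1\le 2R$ and
$$\|s-D\hat x\|\le\min_{\|x\|_1\le R}\|s-Dx\|+\epsilon .$$

**Definition 2** (Sparse tomography, $\mathcal{ST}$). We are promised that $s$ lies in the span of $D_\Lambda$, where $|\Lambda|\le K$ and $D_\Lambda$ has full column rank with $\sigma_{\min}(D_\Lambda)\ge\gamma$. Output a vector within $\epsilon$ of $s$. It may have the form $w+D\hat x$, where $w$ is explicit and $\|\hat x\|_0\le Q_D$.

This is the promise of Ref. [1] with incoherence removed. It implies $s=Dx$ with $\|x\|_1\le\sqrt K/\gamma$. Throughout,
$$L=\frac{K}{\gamma^2\epsilon^2}.$$

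### B. Summary of the results

***Algorithm.*** Given the access above, QHP solves $\ell_1$ recovery for every $D$ and $s$ with $\widetilde O(R^2/\epsilon^3)$ state queries. A greedy method needs about $R^2/\epsilon^2$ iterations, and an implementation that prepares fresh residuals pays the state cost in each of them. QHP maintains one quantum register through all the iterations.

***Three regimes.*** Suppose $Q_D\le m^c$. Assume that $\gamma\le1/32$, that $\epsilon$ is small with $\gamma\epsilon\ge K^{-1/2}$, and that $L\le N\le m^{1/C}$ for a large constant $C=C(c)$. Corollary 14 gives:

| Dictionary budget $m^c$ | Optimal number of state queries |
|---|---|
| $0<c<1/2$ | $\widetilde\Theta(N/\epsilon)$ |
| $1/2<c<1$ | $\widetilde\Theta\big(K/(\gamma^2\epsilon^3)\big)$ |
| $c>1$ | $\widetilde\Theta(K/\epsilon)$ |

For $1/2<c<2/3$, the condition $\gamma\epsilon\ge K^{-1/2}$ is unnecessary, and the bound is tight already for $K=2$.

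***Comparison with QOMP.*** For $m=O(N)$ and polylogarithmic $K,1/\gamma,1/\epsilon$, QHP lowers the state cost from $\widetilde O(\sqrt N)$ to $\operatorname{polylog}N$ and drops the incoherence assumption. Unlike QOMP, it does not identify the support. Theorem 6 shows that this loss is unavoidable in general.

## IV. Lower bounds without incoherence

The lower bounds hold for real instances and a stronger dictionary oracle. A query may be any unitary $\sum_j|j\rangle\langle j|\otimes O_j$ in which $O_j$ depends only on $j$ and $d_j$. In particular, one query may return a whole atom to any finite precision.

**Theorem 3** (State-query lower bounds). *For each $\delta\in(0,1/6]$ there is a constant $C$ with the following property. Let $K\ge2$, $\gamma\le1/32$, $\epsilon\le1/C$, $N\ge L$ and $m\ge L^C$. Every algorithm for $\mathcal{ST}$ satisfies:*

1. *If $Q_D\le m^{1/2-\delta}$, then $Q_s=\Omega(N/\epsilon)$.*
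2. *If $Q_D\le m^{2/3-\delta}$, then $Q_s=\Omega(L/\epsilon)$.*
3. *If $Q_D\le m^{1-\delta}$ and $L\le K^2$, then $Q_s=\Omega(L/\epsilon)$.*
4. *If $K\ge C$, then $Q_s=\Omega(K/\epsilon)$ for every $Q_D$.*

We hide a generic state of dimension about $L$ in the sum of $K$ atoms. Any few of these atoms look like independent noise, so an algorithm that cannot find many of them must learn the state directly.

Let $e_0,\dots,e_q$ be computational basis vectors, and let $v\in\{\pm q^{-1/2}\}^q$ lie in the span of $e_1,\dots,e_q$. Put
$$s_v=\cos\vartheta\,e_0+\sin\vartheta\,v,\qquad \sin\vartheta=8\epsilon,\quad 0<\vartheta\le\pi/4 .$$
The state oracle $U_v$ is the rotation by $\vartheta$ in the plane of $e_0$ and $v$.

The first lemma is an average-case form of the dense lower bound of Ref. [2]. We prove it by dimension counting, as in Ref. [22].

**Lemma 4** (Dense states). *There are constants $c_0,q_0>0$ such that, for $q\ge q_0$ and uniform $v$, an algorithm with $Q\le c_0q/\epsilon$ queries to $U_v$ outputs a vector within $2\epsilon$ of $s_v$ with probability at most $1/10$.*

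*Proof.* Each query equals $I+E_v$, where $\|E_v\|\le\vartheta$ and the entries of $E_v$ have degree at most two in $v$. Let $l_0=\lfloor q/32\rfloor$, and choose $c_0$ so that $Q\vartheta\le l_0/(2e)$.

Expand the final state in the factors $E_v$. For $l>l_0$, the terms with $l$ factors have total norm at most $\binom Ql\vartheta^l\le2^{-l}$. The final state is therefore within $2^{-l_0}$ of a polynomial $\phi_v$ of degree at most $q/16$. All the $\phi_v$ have norm at most $2$ and lie in one subspace of dimension at most
$$\sum_{i\le q/16}\binom qi\le2^{0.34q}.$$

If one output is correct for both $v$ and $v'$, then $\|v-v'\|\le1/2$, so they differ in at most $q/16$ places. Each output is thus correct for at most $2^{0.34q}$ vectors. Bounding the weight of each outcome by the trace of its measurement operator on the subspace, the success probability is at most $8\cdot2^{0.68q}/2^q+2\cdot4^{-l_0}$. ∎

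The second lemma is proved in Appendix A. It is a variant of the $k$-sum lower bound of Belovs and Špalek [21] for marginals that are bounded rather than exactly uniform. The proof is in the spirit of Ref. [17].

**Lemma 5** (Hiding a tuple). *Let $\pi$ be a distribution on $\Omega$, and let $\ell\ge0$ and $\beta\ge1$. Let $\nu$ be a distribution on $\Omega^K$ whose marginals on at most $\ell$ coordinates have density at most $\beta$ with respect to the product of $\pi$. A null input is drawn from $\pi^m$. A planted input is obtained by overwriting $K$ distinct random positions with a sample from $\nu$.*

*If queries have the form $\sum_j|j\rangle\langle j|\otimes O_j(\omega_j)$, then $Q$ queries distinguish the two with advantage at most*
$$4\sqrt\beta\,(2K)^{\ell+1}\Big(\sqrt{Q^{\ell+2}/m^{\ell+1}}+\sqrt{Q/m}\Big).$$

*Proof of Theorem 3.* We treat parts 2 and 3 first. Take $\ell=1$ in part 2 and $\ell=\lceil2/\delta\rceil$ in part 3. In part 3, $K\ge(\gamma\epsilon)^{-2}$, so $K\ge2\ell$ in both cases when $C$ is large. Set $q=\lfloor2^{-14}L\rfloor$. The hypotheses give $q\ge\max(64K,q_0,\cot^2\vartheta)$ and $\cot\vartheta\ge1/(16\epsilon)$.

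**Construction.** Let $\pi=\mathcal N(0,I_q)$. To $\omega\in\mathbb R^q$ associate the atom obtained by normalizing $\cot\vartheta\,e_0+\omega$. Draw $g_1,\dots,g_K$ independently from $\pi$, with average $\bar g$, and let $\nu_0$ be the law of
$$\omega_i=v+\sqrt{\tfrac K{K-1}}\,(g_i-\bar g),\qquad i=1,\dots,K .$$
Since $\sum_i\omega_i=Kv$,
$$s_v=\frac{\sin\vartheta}{K}\sum_{i=1}^K(\cot\vartheta\,e_0+\omega_i).$$
Hence $s_v$ is exactly $K$-sparse.

**Conditioning.** By standard Gaussian bounds, with probability at least $3/4$ all $\|\omega_i\|\le3\sqrt q$ and the matrix $[g_1\cdots g_K]$ has least singular value at least $\sqrt q/2$. Assume this event.

Let $G=[\omega_1\cdots\omega_K]$, and let $\widetilde D$ be the matrix of unnormalized planted atoms. For $x=x_\perp+t\mathbf 1/\sqrt K$ with $x_\perp\perp\mathbf1$,
$$\widetilde Dx=Gx_\perp+t\sqrt K(v+\cot\vartheta\,e_0).$$
The $e_0$ coordinate gives $|t|\sqrt K\cot\vartheta\le\|\widetilde Dx\|$. Since $\cot\vartheta\ge1$, it follows that
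$$\tfrac12\sqrt q\,\|x_\perp\|\le\|Gx_\perp\|\le2\|\widetilde Dx\|.$$
The columns of $\widetilde D$ have norm at most $4\sqrt q$. Therefore
$$\frac1{\sigma_{\min}(D_\Lambda)}\le\frac{4\sqrt q}{\sqrt K\cot\vartheta}+16\le\frac1{2\gamma}+16\le\frac1\gamma .$$

**Marginals.** For $|S|=\ell$, the tuple $\omega_S$ is Gaussian with mean $\mathbf1\otimes v$ and covariance $(I+E)\otimes I_q$. Here $E$ is the $\ell\times\ell$ matrix with zero diagonal and off-diagonal entries $-1/(K-1)$, so $\|E\|\le1/2$. Its density $p_S$ with respect to $\pi^\ell$ satisfies
$$\mathbb E_\pi\, p_S^2=\det(I-E^2)^{-q/2}\,e^{\mathbf1^T(I-E)^{-1}\mathbf1}\le\exp\Big(\frac{q\,\ell(\ell-1)}{(K-1)^2}+\ell\Big)\le e^{4\ell^2}.$$
The last step uses $\ell=1$ in part 2 and $q\le K^2$ in part 3.

Since $\mathbb E_{\nu_0}p_S=\mathbb E_\pi p_S^2$, Markov's inequality and a union bound show that, with probability at least $3/4$, all $p_S(\omega_S)\le4K^\ell e^{4\ell^2}$. Let $\nu$ be $\nu_0$ conditioned on this event and on the previous one. Their intersection has probability at least $1/2$. So Lemma 5 applies with $\beta=8K^\ell e^{4\ell^2}$, and every planted instance satisfies the promise.

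**Conclusion.** With $Q_D$ more queries, the algorithm can read the atoms in its output and produce an explicit vector within $2\epsilon$ of $s_v$. Fix $v$, regard $U_v$ as an ordinary gate, and accept when the output is this accurate.

Planted inputs are accepted with probability at least $2/3$. Lemma 5 with $Q=2Q_D$ bounds the advantage by $K^{O(\ell^2)}m^{-\delta/2}$, which is below $1/6$ for large $C$. Null inputs are therefore accepted with probability at least $1/2$, for every $v$. A null dictionary is independent of $v$, so Lemma 4 gives $Q_s=\Omega(q/\epsilon)$.

For part 1, take $q=N-1$, plant the single point $\omega=v$, and use Lemma 5 with $\ell=0$ and $\beta=1$. The planted atom is $s_v$ itself. For part 4, take $q=K-1$ and a fixed dictionary containing $e_0,\dots,e_q$, and apply Lemma 4. ∎

The same instances give an unconditional counterpart to the NP-hardness result of Ref. [1].

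**Theorem 6** (Short representations are hard to find). *There is an absolute constant $c_1>0$ such that, under the hypotheses of part 2 or part 3 of Theorem 3, no algorithm outputs $\hat x$ with*
$$\|s-D\hat x\|\le\epsilon\qquad\text{and}\qquad\|\hat x\|_0\le c_1L/\log m,$$
*even with unlimited state queries.*

*Proof.* Fix $v$. Reading the output atoms, we can test whether the output is accurate. Planted inputs pass with probability at least $2/3$, and passing implies $\|s_v-D\hat x\|\le2\epsilon$. In that case $v$ is within $1/4$ of the span of $k\le c_1L/\log m$ of the vectors $\omega_j$.

In a null input, any $k\le q/2$ fixed positions span a uniformly random subspace. It is that close to $v$ with probability $e^{-\Omega(q)}$. For small $c_1$, a union bound over $m^k$ sets shows that null inputs pass with probability $e^{-\Omega(q)}$. This contradicts Lemma 5. ∎

These dictionaries can be almost incoherent. Take $\gamma=1/32$, $L=K^2$ and $m=\operatorname{poly}(K)$. With high probability, all pairs satisfy $|\langle\omega_i,\omega_j\rangle|=O(q/K+\sqrt{q\log m})$ and all $\|\omega_i\|\ge\sqrt q/2$. Since $q=\Theta(K^2)$ and $\cot^2\vartheta=O(K)$, the mutual incoherence is $O(\sqrt{\log m}/K)$. This misses the condition of Ref. [1] by a factor $O(\sqrt{\log m})$.

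## V. Quantum algorithms background

### A. Block-encodings

We use two forms of quantum singular value transformation.

**Theorem 7** (Gilyén, Su, Low and Wiebe [23]).

1. *Let $H$ be Hermitian with $\|H\|\le1$, and let $p$ be a degree-$d$ polynomial with $|p|\le1/4$ on $[-1,1]$. Then $O(d)$ calls to a block-encoding of $H$ give a block-encoding of $p(H)$.*
2. *Let $F$ be injective with singular values in $[\sigma,1]$. Then $O(\sigma^{-1}\log(1/\xi))$ calls to a block-encoding of $F$ implement the isometry $F(F^\dagger F)^{-1/2}$ to error $\xi$.*

*Both statements remain true to error $\xi$ if the input block-encoding has error inverse polynomial in the number of calls and $1/\xi$.*

### B. Fock space

The bosonic Fock space $\mathcal F=\bigoplus_{k\ge0}\mathrm{Sym}^k(\mathbb C^{2N})$ is isomorphic to $L^2$ of the standard Gaussian measure on $\mathbb R^{2N}$ [27]. The vacuum is the constant function $1$. The annihilation operator $a_i$ is $\partial_i$, and $a_i+a_i^\dagger$ is multiplication by the coordinate $z_i$. We write $\Pi_{\le n}$ for the projector onto at most $n$ particles.

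For $u\in\mathbb C^{2N}$, let
$$a(u)=\sum_i\bar u_ia_i,\qquad Y(u)=a(u)+a(u)^\dagger .$$
The operator $Y(u)$ adds at most one particle. If $\|u\|\le1$, then $\|Y(u)\Pi_{\le k}\|\le2\sqrt{k+1}$.

The operators $X_j=Y(d_j^{\mathbb R})$ are multiplications by $(d_j,z)$. **They commute, however much the atoms overlap.** This is the principle of heterodyne detection [19], and it is where the conjugate circuit enters; compare Ref. [20].

The displacement $W(v)=\exp(-\tfrac i2Y(iv^\sharp))$ is unitary and satisfies
$$W(v)^\dagger a_iW(v)=a_i+v_i^\sharp/2. \tag{1}$$
It therefore shifts $z$ by $v$. Moreover, $W(v)W(v')$ equals $W(v+v')$ up to a phase.

## VI. The Quantum Herding Pursuit (QHP) algorithm

In this section we replace the dictionary by the $M=4m$ atoms $\pm d_j,\pm id_j$, again denoted $d_j$. Let $\mathcal C$ be their convex hull, and put $r=2R$. The set $r\mathcal C$ contains every $Dx$ with $\|x\|_1\le R$, and each of its points has complex coefficient norm at most $2R$. It suffices to find a point of $r\mathcal C$ at distance at most $\Delta+\epsilon$ from $s$, where
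$$\Delta=\operatorname{dist}(s,r\mathcal C)\le1 .$$

### A. Classical herding

Herding [9] is a form of the Frank–Wolfe method [8, 10]. It repeatedly adds $s/r$ to a running vector and subtracts the atom best aligned with that vector. We include the standard type of convergence estimate in the form we need.

**Lemma 8.** *Let $w_t=ts/r-\sum_{l<t}d_{j_l}$. Suppose that $(d_{j_l},w_l)\ge\max_j(d_j,w_l)-\tau$ for all $l<t$, where $t\ge1$. Then*
$$\|w_t\|^2\le t^2\Delta^2/r^2+t\big[8+(2\tau+4)(1+\ln t)\big].$$

*Proof.* Write $s/r=c+e$ with $c\in\mathcal C$ and $\|e\|=\Delta/r$. Put $u_l=\sum_{i<l}(c-d_{j_i})$, so that $w_l=le+u_l$. Define
$$\Phi_l=\|w_l\|^2-l^2\|e\|^2=2l(e,u_l)+\|u_l\|^2 .$$
Expanding, and using $(w_l,c-d_{j_l})\le\tau$, gives
$$\Phi_{l+1}=\Phi_l+2(e,u_{l+1})+2(w_l,c-d_{j_l})+\|c-d_{j_l}\|^2\le\Phi_l+\frac{\Phi_{l+1}}{l+1}+2\tau+4 .$$
Hence $\Phi_{l+1}/(l+1)\le\Phi_l/l+(2\tau+4)/l$ for $l\ge1$. Sum these inequalities and use $\Phi_1\le8$. ∎

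The lemma tolerates an error $\tau$ of logarithmic size. We can therefore run herding on a vector corrupted by standard Gaussian noise.

### B. A reusable Gaussian register

Let $f(t)=1/(1+e^{-t})$.

**Definition 9** (Gaussian register). The register holds a hidden classical vector $z=b+g$. The noise $g$ is a standard Gaussian, drawn once, and the offset $b$ is initially zero. There are two operations.

- $\mathrm{Shift}(v)$ adds $v$ to $b$, where $\|v\|\le1$.
- $\mathrm{Probe}(\theta)$ leaves $z$ unchanged. With $f_j=f((d_j,z)-\theta)$ and $A=1+\sum_jf_j^2$, it returns $j$ with probability $f_j^2/A$ and $\perp$ with probability $1/A$.

A protocol chooses its operations deterministically from the earlier outcomes. Its transcript is *$B$-bounded* if $\|b\|\le B$ at all times.

**Theorem 10** (Simulating the register). *Consider a protocol with at most $S$ operations, of which at most $P$ are probes. Let $B\ge1$ and $\xi\in(0,1)$. With the access of Section III A, there is a quantum simulation that reproduces the probability of every set of $B$-bounded transcripts to within $\xi$. For*
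$$n=O\big((B^2+P)\,\operatorname{polylog}(SM/\xi)\big),$$
*its costs are:*

1. *$\widetilde O(\sqrt n)$ queries to the corresponding oracle for a shift by $s$ or by an atom;*
2. *$\widetilde O(\sqrt{mn})$ dictionary queries, and no state queries, for a probe;*
3. *$\widetilde O(n)$ qubits, and $\widetilde O(n)$ further gates per query.*

*If gates are not counted, the protocol may also shift by known vectors and may end by reading $z$ to finite precision, without further queries.*

The proof is in Appendix B. The vacuum of $\mathcal F$ is a purification of the noise $g$, and we store it as a list of particles. This resembles a compressed random oracle [17], of which bosonic versions appear in Ref. [18].

Reusing a state for many tests is also the idea behind shadow tomography [16]. Here the tests commute exactly, so they never change the underlying classical observation. The difficulty is that measurements create particles, and a Grover search makes about $\sqrt m$ queries. We prove that all $P$ searches together create only $\widetilde O(P)$ particles.

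### C. Quantum Herding Pursuit

Let $C_0$ be a large constant, and set
$$\kappa=\lceil C_0\ln(2mR/\epsilon)\rceil,\qquad\Gamma=20\kappa^2 .$$
For each guess $\rho\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\rho\le2$, define
$$T=\lceil4r^2\Gamma/(\epsilon\rho)\rceil,\qquad B=2+T\rho/r+\sqrt{T\Gamma},$$
and run the following protocol through Theorem 10 with $\xi=1/20$.

**1. Initialization.** Start a fresh register. Repeat Steps 2 and 3 for $t=0,\dots,T-1$.

**2. Atom selection.** A *test* at $\theta$ makes $\kappa$ calls to $\mathrm{Probe}(\theta)$ and succeeds if some call returns an index. Test $\theta=0$, and then perform a binary search on the integers from $0$ to $\lceil B+\kappa\rceil+1$. Raise the lower endpoint after a success, and reduce the upper endpoint after a failure. Let $j_t$ be an index returned at the final lower endpoint, or an arbitrary index if there is none.

**3. Update.** Apply $\mathrm{Shift}(-d_{j_t})$. If $\lfloor(t+1)/r\rfloor>\lfloor t/r\rfloor$, also apply $\mathrm{Shift}(s)$.

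**4. Output.** Record the coefficients of $y_\rho=(r/T)\sum_{t<T}d_{j_t}$.

Finally, estimate each $\|s-y_\rho\|$ to within $\epsilon/4$ and return the candidate with the smallest estimate.

**Theorem 11** ($\ell_1$ recovery with QHP). *For every dictionary and target, with the access of Section III A, QHP solves the problem of Definition 1. Moreover:*

1. *It makes $\widetilde O(R^2/\epsilon^3)$ state queries.*
2. *It makes $\widetilde O(\sqrt m\,R^3/\epsilon^3)$ dictionary queries.*
3. *It uses $\widetilde O(\sqrt m\,R^5/\epsilon^5)$ other gates and $\widetilde O(R^2/\epsilon^2)$ qubits.*
4. *Its output has $\widetilde O(R^2/\epsilon^2)$ nonzero coefficients.*

*Proof.* Consider the smallest guess $\rho\ge\Delta$. It satisfies $\rho\le\epsilon+2\Delta$. We first analyze this run on the classical register.

**Good events.** Write $z_j=(d_j,z)$. If $\max_jz_j\ge\theta$, a probe returns $\perp$ with probability at most $4/5$. In all cases, it returns an index with $z_j<\theta-\kappa$ with probability at most $Me^{-2\kappa}$.

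For large $C_0$ we have $1+\ln T\le\kappa$, and a union bound shows that the following all hold with probability at least $0.95$:

- every test with $\theta\le\max_jz_j$ succeeds;
- every returned index has $z_j\ge\theta-\kappa$;
- $|(d_j,g)|\le\kappa$ for all $j$.

**Induction.** At the start of iteration $t$, the offset is $b=\lfloor t/r\rfloor s-\sum_{l<t}d_{j_l}$, so $\|b-w_t\|\le1$. Suppose the earlier selections satisfy Lemma 8 with $\tau=4\kappa$. Then
$$\|w_t\|^2\le t^2\Delta^2/r^2+t\Gamma, \tag{2}$$
so $\|w_t\|\le B-2$.

The dictionary is symmetric, so $0\le\max_jz_j\le B+\kappa$. The upper endpoint of the binary search thus always exceeds $\max_jz_j$, and the search ends with $z_{j_t}\ge\max_jz_j-\kappa-1$. Removing the noise and replacing $b$ by $w_t$ loses at most $2\kappa+2$ more. The total is at most $4\kappa$, which continues the induction. In particular, the transcript is $B$-bounded.

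**Accuracy.** Since $s-y_\rho=(r/T)w_T$, Eq. (2) gives
$$\|s-y_\rho\|^2\le\Delta^2+r^2\Gamma/T\le\Delta^2+\epsilon\rho/4\le(\Delta+\epsilon/2)^2 .$$
Being $B$-bounded and this accurate is a property of the transcript. By Theorem 10, the quantum run has this property with probability at least $0.9$.

All candidates lie in $r\mathcal C$. A linear combination of the preparation unitaries produces $(s-y_\rho)/(1+r)$ as a flagged component. Amplitude estimation [26] then gives all the required norms, with probability $0.9$, using $\widetilde O(R/\epsilon)$ queries. The selected candidate has error at most $\Delta+\epsilon$.

**Cost.** There are $O(\log(2/\epsilon))$ runs. In each, $T$ and $P$ are $\widetilde O(R^2/\epsilon^2)$ and $B=\widetilde O(R/\epsilon)$. Hence $n=\widetilde O(R^2/\epsilon^2)$. There are at most $T/r$ shifts by $s$, so
$$Q_s=\widetilde O(T\sqrt n/r)=\widetilde O(R^2/\epsilon^3),\qquad Q_D=\widetilde O(T\sqrt{mn})=\widetilde O(\sqrt m\,R^3/\epsilon^3).$$
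The remaining bounds follow from Theorem 10 and $\|\hat x\|_0\le T$. ∎

## VII. Learning sparse quantum states

### A. With a Grover speedup

**Corollary 12.** *For every dictionary, with the access of Section III A, QHP solves $\mathcal{ST}$ with $Q_s=\widetilde O(L/\epsilon)$ and $Q_D=\widetilde O(\sqrt m\,L^{3/2})$. It outputs $\widetilde O(L)$ atoms.*

*Proof.* Apply Theorem 11 with $R=\sqrt K/\gamma$. ∎

### B. After reading the dictionary

The next result combines classical subset selection [11] with the accuracy-doubling strategy of Ref. [24].

**Theorem 13.** *For every dictionary, $\mathcal{ST}$ can be solved with $\widetilde O(K/\epsilon)$ state queries, $\widetilde O(mN\sqrt L)$ dictionary queries and unrestricted computation. The output is $K$-sparse.*

*Proof.* Put $R=\sqrt K/\gamma$. Learn every atom to error $\epsilon/(24R)$, using $\widetilde O(NR/\epsilon)$ controlled queries per atom [2], and call the result $D'$. The set
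$$\mathcal S=\{D'x:\|x\|_0\le K,\ \|x\|_1\le R\}$$
contains a vector $s'$ with $\|s-s'\|\le\epsilon/24$.

We maintain a known vector $y$ with $\|s-y\|\le\rho$, starting from $y=0$ and $\rho=1$. While $\rho\ge\epsilon/2$, set
$$\lambda=\big\lceil C_0\sqrt{K\ln(2m/\epsilon)}/\rho\big\rceil .$$
On a fresh register, repeat $\lambda$ times: shift by $s$, then twice by $-y/2$. The offset stays below $\lambda\rho+2$, and there are no probes. Theorem 10 therefore gives $n=\widetilde O(K)$ and a cost of $\widetilde O(K/\rho)$ state queries.

Reading $z$ yields the observation $s+g/\lambda$. Let $y'$ be a closest point of $\mathcal S$ to it. Then
$$\|y'-s'\|^2\le2\big(y'-s',\,s-s'+g/\lambda\big).$$
With $P_J$ the projector onto the span of $D'_J$, this implies
$$\|y'-s\|\le\frac2\lambda\max_{|J|\le2K}\|P_Jg\|+\frac\epsilon8 .$$
By a Gaussian tail bound and a union bound, the maximum is $O(\sqrt{K\ln(2m/\epsilon)})$ except with probability $\epsilon/100$. For large $C_0$, we get $\|y'-s\|\le\rho/2$. Replace $y$ by $y'$ and halve $\rho$.

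Take $\xi=\epsilon/100$ in each simulation. All stages then succeed together with probability at least $0.9$, and their costs sum to $\widetilde O(K/\epsilon)$. The final error is below $\epsilon/2$. Replacing $D'$ by $D$ adds at most $\epsilon/24$. ∎

### C. The three regimes

**Corollary 14.** *Fix $c>0$ with $c\notin\{1/2,1\}$. There is a constant $C$ such that the following holds whenever*
$$\gamma\le1/32,\qquad K^{-1/2}/\gamma\le\epsilon\le1/C,\qquad L\le N\le m^{1/C}.$$
*With the access of Section III A and $Q_D\le m^c$, the optimal state-query complexity of $\mathcal{ST}$ is:*

- *$\widetilde\Theta(N/\epsilon)$ for $c<1/2$;*
- *$\widetilde\Theta(K/(\gamma^2\epsilon^3))$ for $1/2<c<1$;*
- *$\widetilde\Theta(K/\epsilon)$ for $c>1$.*

*For $1/2<c<2/3$, the lower bound on $\epsilon$ can be replaced by $K\ge2$.*

*Proof.* The upper bounds are dense tomography [2], Corollary 12 and Theorem 13. For large $C$, their dictionary costs fit the respective budgets. The lower bounds are Theorem 3. ∎

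## VIII. Conclusion

Sparsity reduces the cost of tomography in every dictionary in which the support is well conditioned. In the range of Corollary 14, the size of the reduction depends on how much of the dictionary is examined. Any polynomial saving in the search forces the slow rate $K/(\gamma^2\epsilon^3)$, and QHP attains this rate with the full Grover speedup.

Several questions remain open. We do not know whether the conjugate circuit is needed for complex dictionaries, and we have not shown that the factor $R^3/\epsilon^3$ in the dictionary cost is optimal. The range $2/3\le c<1$ with $\gamma\epsilon<K^{-1/2}$ is not settled. Finally, Theorem 13 uses exhaustive search. The connection with Refs. [13, 14] suggests that the slow rate may persist for polynomial-time algorithms that read the whole dictionary, but we prove only query lower bounds.

## Appendix A: Hiding a planted tuple

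We prove Lemma 5. Purify the algorithm, and let $\psi_t(\omega)$ be its state after $t$ queries and the following input-independent unitary. Let $E_j$ average a function over $\omega_j\sim\pi$. The Efron–Stein components
$$\psi_J=\prod_{j\in J}(1-E_j)\prod_{j\notin J}E_j\,\psi$$
sum to $\psi$ pointwise and are orthogonal under $\pi^m$. Each amplitude of $\psi_t$ is a sum of products of at most $t$ functions of one coordinate. Its components with $|J|>t$ therefore vanish.

Fix the planted positions $\Lambda$. Write $\|\cdot\|_\pi$ and $\|\cdot\|_\nu$ for the $L^2$ norms under the null and planted laws. If $\phi$ depends on at most $\ell$ planted coordinates, then
$$\|\phi\|_\nu\le\sqrt\beta\,\|\phi\|_\pi. \tag{A1}$$

Let $\mathcal P$ keep the components with $|J\cap\Lambda|\le\ell$. It commutes with input-independent unitaries. For a query $O$, we have $(1-\mathcal P)O=O(1-\mathcal P)+[O,\mathcal P]$, and $O$ is unitary pointwise. Hence
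$$\|(1-\mathcal P)\psi_Q\|_\nu\le\sum_{t<Q}\|[O,\mathcal P]\psi_t\|_\nu. \tag{A2}$$

**One query.** Let $\psi^j$ be the part of $\psi=\psi_t$ with query index $j$. If $j\notin\Lambda$, then $O_j$ commutes with $\mathcal P$. If $j\in\Lambda$, let $\mathcal P_S$ keep the components with $J\cap(\Lambda\setminus\{j\})=S$. This operator commutes with $O_j$ and $E_j$, and
$$\mathcal P=\sum_{|S|<\ell}\mathcal P_S+E_j\sum_{|S|=\ell}\mathcal P_S .$$
Therefore
$$[O_j,\mathcal P]=\sum_{|S|=\ell}(O_jE_j-E_jO_j)\mathcal P_S .$$

Both $E_j\mathcal P_S\psi^j$ and $E_jO_j\mathcal P_S\psi^j$ depend only on the planted coordinates in $S$. The outer factor $O_j$ preserves norms pointwise. By (A1), Cauchy–Schwarz over $S$, and orthogonality over $j$,
$$\|[O,\mathcal P]\psi\|_\nu^2\le4\beta K^\ell\sum_{j\in\Lambda}\ \sum_{J:\,|J\cap(\Lambda\setminus\{j\})|=\ell}\|\psi_J^j\|_\pi^2 .$$

The weights $\|\psi_J^j\|_\pi^2$ do not depend on $\Lambda$ and sum to one. A fixed pair $(j,J)$ with $|J|\le Q$ contributes with probability at most $Q^\ell(K/m)^{\ell+1}$ over $\Lambda$. By (A2) and Minkowski's inequality,
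$$\big(\mathbb E_\Lambda\|(1-\mathcal P)\psi_Q\|_\nu^2\big)^{1/2}\le2\sqrt\beta\,K^{\ell+1/2}\sqrt{Q^{\ell+2}/m^{\ell+1}}. \tag{A3}$$

**The final state.** Let $\psi^\circ=\prod_{j\in\Lambda}E_j\psi_Q$. A set of size at most $Q$ meets $\Lambda$ with probability at most $QK/m$, so
$$\mathbb E_\Lambda\|\psi_Q-\psi^\circ\|_\pi^2\le QK/m. \tag{A4}$$
Grouping components by $J\cap\Lambda$ writes $\mathcal P\psi_Q-\psi^\circ$ as a sum of at most $(2K)^\ell$ orthogonal terms covered by (A1). Thus
$$\mathbb E_\Lambda\|\mathcal P\psi_Q-\psi^\circ\|_\nu^2\le\beta(2K)^\ell QK/m. \tag{A5}$$

The vector $\psi^\circ$ has the same distribution under both laws. The square roots of the two acceptance probabilities therefore differ by at most the sum of the three norms bounded in (A3)–(A5). The probabilities differ by at most twice this sum, which proves the lemma. ∎

## Appendix B: The Gaussian register: errors and running time

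We prove Theorem 10. Pad the protocol with trivial shifts so that it has exactly $S$ operations, and assume $P\ge1$. For a large constant $C$, put
$$k=\lceil C\log(SM/\xi)\rceil,\qquad n_0=\lceil C(B^2+k^2P\ln2M)\rceil,\qquad n=32n_0 .$$

### 1. The ideal process

Start in the vacuum of $\mathcal F$. For $\mathrm{Shift}(v)$, apply $W(v)$. For $\mathrm{Probe}(\theta)$, define
$$F=|\perp\rangle\otimes I+\sum_j|j\rangle\otimes f(X_j-\theta),\qquad A=F^\dagger F .$$
Apply the isometry $V=FA^{-1/2}$ and measure the new register. The Kraus operators are multiplications by functions $V_o(z)$ whose squares are the outcome probabilities of Definition 9.

Moving all displacements to the left, the unnormalized state after a partial transcript $h$ is, up to a phase,
$$\psi_h=W(b_h)\Psi_h,\qquad\Psi_h(g)=\prod_{\text{probes in }h}V_o(g+b). \tag{B1}$$
Here $b_h$ is the current offset, and each factor uses the outcome $o$ and offset $b$ of its own probe. Thus the transcript and the final value of $z$ have exactly the joint law of the classical register.

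### 2. The ideal process has few particles

**Lemma 15.** *Fix a time, and let $h$ range over the $B$-bounded partial transcripts at that time. Let $\varphi=\bigoplus_hG_h\psi_h$, where each $G_h$ is $I$, $A^{-1/2}$ or $(A+u^2)^{-1}$. Here $u$ is real, and the threshold in $A$ may depend on $h$. Then $\|(I-\Pi_{\le n_0})\varphi\|\le2^{1-k}$.*

*Proof.* By (B1), $\varphi=\bigoplus_hW(b_h)\Phi_h$ up to phases. The vector-valued function $\Phi(g)=(\Phi_h(g))_h$ depends on $g$ only through $\zeta=((d_j,g))_j\in\mathbb R^M$. Write it as $H(\zeta)$.

**Analytic continuation.** Let $\eta=1/(2\sqrt P)$. For $|\operatorname{Im}t|\le\eta$ we have $|f(t)|\le1$ and $|\arg f(t)|\le\eta$. On the tube $\|\operatorname{Im}\zeta\|_\infty\le\eta$, the function $A=1+\sum_jf_j^2$ therefore satisfies
$$\operatorname{Re}A\ge1,\qquad|A|\ge\cos(2\eta)\Big(1+\sum_j|f_j|^2\Big).$$
So all the functions $V_o$ and $G_h$ extend holomorphically, with $|G_h|\le1$ and
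$$\sum_o|V_o|^2\le1/\cos(2\eta)\le e^{1/P}.$$
Each transcript contains at most $P$ probes. Summing over the tree of transcripts gives $\|H\|^2\le e$ on the tube.

**Derivatives.** For $y_1,\dots,y_l\in\mathbb R^M$, Cauchy's formula on a polydisc gives, at every real point,
$$\|\partial_{y_1}\cdots\partial_{y_l}H\|\le\sqrt e\,(l/\eta)^l\prod_i\|y_i\|_\infty .$$
Take $y_i=((d_j,g_i))_j$ with independent standard Gaussians $g_i$. Then $\mathbb E\|y_i\|_\infty^2\le4\ln2M$. The expected square of the left side is the sum of the squared norms of all order-$l$ partial derivatives of $\Phi$. Since $a_i=\partial_i$,
$$\mathcal M_l(\Phi):=\Big(\sum_{i_1,\dots,i_l}\|a_{i_1}\cdots a_{i_l}\Phi\|^2\Big)^{1/2}\le\sqrt e\,\big(4k\sqrt{P\ln2M}\big)^l\qquad(0\le l\le k).$$

**Displacement.** By Eq. (1), $\|b_h^\sharp\|/2\le B$ and the triangle inequality,
$$\mathcal M_k(\varphi)\le\sum_l\binom klB^{k-l}\mathcal M_l(\Phi)\le\sqrt e\,\lambda^k,\qquad\lambda=B+4k\sqrt{P\ln2M}.$$
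The quantity $\mathcal M_k(\varphi)^2$ is the $k$th factorial moment of the particle number. It is therefore at least $(n_0-k)^k\|(I-\Pi_{\le n_0})\varphi\|^2$. Since $n_0-k\ge4\lambda^2$, the claim follows. ∎

### 3. Truncation

Write $\widetilde Y=\Pi_{\le n}Y\Pi_{\le n}$ for $Y=Y(u)$ with $\|u\|\le1$. Then $\|\widetilde Y\|\le2\sqrt n$.

**Lemma 16.** *Let $\phi$ be holomorphic and bounded by $3$ on $|\operatorname{Im}t|\le1$, with $|\phi|\le1$ on $\mathbb R$. There is a polynomial $p$ of degree $d=O(\sqrt n(k+\log n))$ within $2^{-k}$ of $\phi$ on $[-2\sqrt n,2\sqrt n]$. Moreover,*
$$\|(\phi(Y)-\phi(\widetilde Y))\Pi_{\le n_0}\|=O(2^{-k}).$$

*Proof.* After rescaling the interval to $[-1,1]$, the strip contains the Bernstein ellipse with parameter $\varrho=1+1/(2\sqrt n)$. The degree-$d$ Chebyshev truncation has error at most $6\varrho^{-d}/(\varrho-1)$ [25, Theorem 8.2]. This gives $p$, and $d\le n_0$ when $C$ is large.

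Let $\chi$ be a unit vector with at most $n_0$ particles. Then $p(Y)\chi=p(\widetilde Y)\chi$, because the cutoff is never exceeded. Also $\|(p-\phi)(\widetilde Y)\|\le2^{-k}$.

For $|t|>2\sqrt n$, Chebyshev's growth bound gives $|p(t)-\phi(t)|\le3(|t|/\sqrt n)^{n_0}$. Hence
$$\|(p-\phi)(Y)\chi\|\le2^{-k}+3\|(Y/\sqrt n)^{n_0}\chi\|\le2^{-k}+3\big(2\sqrt{2n_0/n}\big)^{n_0}=2^{-k}+3\cdot2^{-n_0}.\qquad∎$$

The lemma applies to $f(t-\theta)$, to its square, and to $e^{-it/\sqrt2}$. The last function gives $W(v)$ when $u=iv^\sharp/\sqrt2$.

Define the *truncated process* by replacing every $Y$ by $\widetilde Y$. In particular, a probe applies $\widetilde V=\widetilde F\widetilde A^{-1/2}$, where $\widetilde A=\widetilde F^\dagger\widetilde F\ge I$. The truncated operations are isometries and preserve the range of $\Pi_{\le n}$.

Let $\psi=\bigoplus_h\psi_h$ be the ideal state on the $B$-bounded transcripts at some time. By Lemmas 15 and 16, truncating a shift changes its action on $\psi$ by $O(2^{-k})$. For a probe, write
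$$\widetilde V-V=(\widetilde F-F)A^{-1/2}+\widetilde F(\widetilde A^{-1/2}-A^{-1/2}).$$
The same lemmas bound the first term on $\psi$ by $O(\sqrt M\,2^{-k})$. For the second, use
$$\widetilde A^{-1/2}-A^{-1/2}=\frac2\pi\int_0^\infty(\widetilde A+u^2)^{-1}(A-\widetilde A)(A+u^2)^{-1}\,du .$$
The left resolvent has norm at most $1/(1+u^2)$. The two lemmas, applied to $(A+u^2)^{-1}\psi$ and each of the $M$ summands of $A$, give
$$\|(A-\widetilde A)(A+u^2)^{-1}\psi\|=O(M2^{-k}).$$
Since $\|\widetilde F\|\le\sqrt{M+1}$, the error of one operation is $O(M^{3/2}2^{-k})$.

Every prefix of a $B$-bounded transcript is $B$-bounded. We may therefore discard the other transcripts after each step and add up the errors. The final ideal and truncated states on $B$-bounded transcripts differ by $O(SM^{3/2}2^{-k})\le\xi/4$. The corresponding probabilities differ by at most $\xi/2$, also after a final measurement of $z$.

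### 4. Circuits

Store a particle counter $l\le n$ and $n$ registers of dimension $2N$. The first $l$ registers hold the tensor and the others hold zero. On the $l$-particle sector,
$$a(u)=\frac1{\sqrt l}\sum_{i=1}^l\langle u|_i ,$$
where $\langle u|_i$ contracts and deletes the $i$th factor. This operator and its adjoint are defined on all tensors and preserve the symmetric ones.

To block-encode $a(u)/\sqrt n$, prepare a uniform superposition over $i\le l$ and move the $i$th factor to the end. Undo the preparation of $u$ on that factor, and flag whether it is zero. Then undo the superposition, multiply the amplitude by $\sqrt{l/n}$ with an ancilla rotation, and decrement $l$. Invalid inputs are flagged as failures. This takes $O(1)$ preparations of $u$ and $\widetilde O(n)$ gates. Averaging with the adjoint gives a block-encoding of $\widetilde Y/(2\sqrt n)$.

Two kinds of vector $u$ occur. For a shift by a unit vector $v$, the state $iv^\sharp/\sqrt2$ is $|v\rangle$ tensored with a fixed qubit. For a probe, prepare
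$$\big(|0\rangle|d_j\rangle+|1\rangle|\overline{d_j}\rangle\big)/\sqrt2$$
using $U_D$ and $\overline{U_D}$. A Hadamard gate and a phase gate turn this into $d_j^{\mathbb R}$. This can be done in superposition over $j$.

By Lemma 16 and Theorem 7(1), $\widetilde O(\sqrt n)$ queries give an approximate block-encoding of $\phi(\widetilde Y)/8$. For a shift, Theorem 7(2) with $\sigma=1/8$ converts it into the required unitary.

For a probe, prepare a uniform superposition over $\{\perp\}\cup[M]$ and apply these block-encodings in superposition. The result block-encodes $\widetilde F/(8\sqrt{M+1})$. The outcome $\perp$ ensures that every singular value of $\widetilde F$ is at least one. Theorem 7(2) therefore implements $\widetilde V$ with $\widetilde O(\sqrt M)$ calls, or $\widetilde O(\sqrt{mn})$ dictionary queries in total.

Implementing each operation to error $\xi/(4S)$ costs only logarithmic factors and changes probabilities by at most $\xi/2$. Finally, a truncated shift by a known vector and the measurement of $z$ are known operations on a finite-dimensional space, so they need no queries. This proves Theorem 10. ∎

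## References

[1] A. Bellante, S. Vanerio and S. Zanero, Quantum sparse recovery and quantum orthogonal matching pursuit, arXiv:2510.06925 (2025).

[2] J. van Apeldoorn, A. Cornelissen, A. Gilyén and G. Nannicini, Quantum tomography using state-preparation unitaries, SODA (2023), arXiv:2207.08800.

[3] S. Arunachalam and A. Dutt, Tomography of quantum states with bounded extent, arXiv:2606.07425 (2026).

[4] S. Arunachalam, A. Dutt, S. Grewal and A. Gupte, Marton's conjecture in polynomial time, arXiv:2609.20771 (2026).

[5] A. Sen, Learning sparse quantum states, arXiv:2609.12219 (2026).

[6] S. Lee, L. Jiang and K. Sharma, Learning sparse quantum states from single-qubit measurements, arXiv:2609.35648 (2026).

[7] Y. Chen and R. de Wolf, Quantum algorithms and lower bounds for linear regression with norm constraints, ICALP (2023).

[8] M. Frank and P. Wolfe, An algorithm for quadratic programming, Naval Res. Logist. Quart. 3 (1956).

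[9] M. Welling, Herding dynamical weights to learn, ICML (2009).

[10] F. Bach, S. Lacoste-Julien and G. Obozinski, On the equivalence between herding and conditional gradient algorithms, ICML (2012).

[11] G. Raskutti, M. J. Wainwright and B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, IEEE Trans. Inf. Theory 57 (2011).

[12] Y. Zhang, M. J. Wainwright and M. I. Jordan, Lower bounds on the performance of polynomial-time algorithms for sparse linear regression, COLT (2014).

[13] J. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, COLT (2024).

[14] R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, COLT (2024).

[15] F. G. S. L. Brandão, A. Kalev, T. Li, C. Y.-Y. Lin, K. M. Svore and X. Wu, Quantum SDP solvers: large speed-ups, optimality, and applications to quantum learning, ICALP (2019).

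[16] S. Aaronson, Shadow tomography of quantum states, STOC (2018); C. Bădescu and R. O'Donnell, Improved quantum data analysis, STOC (2021).

[17] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

[18] J. Bostanci, J. Haferkamp, C. Nirkhe and M. Zhandry, Separating QMA from QCMA with a classical oracle, preprint (2025).

[19] E. Arthurs and J. L. Kelly, On the simultaneous measurement of a pair of conjugate observables, Bell Syst. Tech. J. 44 (1965).

[20] R. King, K. Wan and J. R. McClean, Exponential learning advantages with conjugate states and minimal quantum memory, PRX Quantum 5 (2024).

[21] A. Belovs and R. Špalek, Adversary lower bound for the $k$-sum problem, ITCS (2013).

[22] E. Farhi, J. Goldstone, S. Gutmann and M. Sipser, Bound on the number of functions that can be distinguished with $k$ quantum queries, Phys. Rev. A 60 (1999).

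[23] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019), arXiv:1806.01838.

[24] J. Haah, R. Kothari, R. O'Donnell and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).

[25] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM (2013).

[26] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. 305 (2002).

[27] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press (1997).
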